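# Extremes of the 2d Coulomb gas at any temperature: speed and universal tails of the intermediate deviation regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outermost particle of the two-dimensional Coulomb gas of $N$ particles at a fixed inverse temperature $\beta$. For $\beta=2$ and radial potentials, Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr found a regime of intermediate deviations, of speed $\sqrt N$, between the typical fluctuations and the left large deviations. We prove that such a regime exists for every $\beta>0$ and every $C^2$ confining potential, radial or not, whose droplet has a single smooth, non-degenerate outer edge. Let $e^{-\ell\sqrt N\phi_N(y)}$, with an explicit constant $\ell$, be the probability that no particle lies beyond the signed distance $y$ from the edge, measured in local microscopic units. We show that $\phi_N(y)$ stays bounded away from $0$ and $\infty$ for each fixed $y$. Every limit point of $\phi_N$ has the universal tails $\frac\beta6|y|^3+(2-\frac\beta2)|y|\ln|y|+O(|y|)$ on the left and $\exp(-\frac\beta2y^2+O(y))$ on the right. The underlying finite-$N$ estimates hold uniformly up to $|y|=\varepsilon\sqrt N$, so they reach the large deviation regimes. We do not prove that $\phi_N(y)$ converges at fixed $y$.

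## 1. Introduction and the main results

The extreme eigenvalues of random matrices are among the few strongly correlated extremes whose distribution can be followed from typical to very rare values. For the Gaussian Hermitian ensembles, the tails of the Tracy–Widom law join the two large deviation regimes directly [2]. For eigenvalues in the complex plane, an additional regime appears.

The natural setting is the 2d Coulomb gas at inverse temperature $\beta>0$,

$$
P_{\rm joint}(z_1,\dots,z_N)\propto\prod_{i<j}|z_i-z_j|^\beta\prod_{k=1}^Ne^{-\frac\beta2NV(z_k)} .\tag{1}
$$

The complex Ginibre ensemble is the case $\beta=2$, $V(z)=|z|^2$. For large $N$ the particles fill a compact set $S$, the droplet. They are distributed according to the equilibrium measure $\sigma$, whose density on $S$ is $\rho_{\rm b}=\Delta V/4\pi$ [3].

### 1.1 Earlier results

Suppose first that $\beta=2$ and $V$ is radial. The largest modulus $r_{\max}$ then has Gumbel fluctuations [4, 5]. Its left large deviations have speed $N^2$, with a rate function that vanishes cubically at the edge $r_{\rm edge}$ [6, 7]. These two behaviours do not match.

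The missing regime was identified in [1]. With $\Delta_N=(2\pi N\rho_{\rm b}(r_{\rm edge}))^{-1/2}$,

$$
-\ln{\rm Pr}(r_{\max}\le r_{\rm edge}+y\Delta_N)\sim\frac{r_{\rm edge}}{\Delta_N}\,\phi_I(y),\qquad
\phi_I(y)=-\int_y^\infty\ln\Big(\tfrac12\operatorname{erfc}(-v)\Big)dv .\tag{2}
$$

Here $\phi_I(y)=|y|^3/3+|y|\ln|y|+O(|y|)$ as $y\to-\infty$, and $\phi_I(y)\sim e^{-y^2}/(4\sqrt\pi y^2)$ as $y\to+\infty$. The derivation represents $r_{\max}$ as a maximum of independent variables, which uses both $\beta=2$ and the radial symmetry.

In this solvable case there are now expansions through the constant term for a wall at the edge or strictly inside it [8, 9]. There are also sharp right tails [10] and intermediate deviations for counting statistics [11]. For $\beta=2$ without symmetry, the edge kernels [12, 13] and the number variance at the edge [14] are known to be universal.

Much less is available for $\beta\ne2$. Large deviation theory gives the term of order $N^2$ for a wall at macroscopic depth [7, 15]. Ameur [16] and Thoma [17] bound the density outside the droplet from above. This controls the outermost particle only at distances of order $\sqrt{\ln N/N}$ or more. The general free energy expansions [18, 19] have errors larger than $\sqrt N$, which is the size of the effect in Eq. (2). We know of no published determination, for $\beta\neq2$, of even the order of the logarithm of the probability that all particles lie in $S$.

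### 1.2 Arbitrary temperature and general potentials

Write $U^f(z)=-\int\ln|z-z'|\,df(z')$ for the potential of a measure $f$. The effective potential $\zeta_V=U^\sigma+V/2-{\rm const}$ is nonnegative and vanishes on $S$ [3]. We make the following assumption.

**(H)** The potential $V$ is $C^2$ on $\mathbb C$, and $\liminf_{|z|\to\infty}V(z)/\ln|z|^2>1$. There is a $C^\infty$ Jordan curve $\Gamma$ such that $S$ lies in the closed interior of $\Gamma$ and contains an inner neighbourhood of $\Gamma$. Near $\Gamma$, $V$ is $C^\infty$ and $\rho_{\rm b}>0$. Outside $\Gamma$, $\zeta_V>0$.

The droplet may have holes. Examples are $V=|z|^p$ with $p\ge2$, and $V=|z|^2-\tau\operatorname{Re}z^2$ with $|\tau|<1$.

Let $\mathbf n$ be the outward unit normal to $\Gamma$. For $|y|/\sqrt N$ small, let $D_y$ be the interior of the curve

$$
\Gamma_y=\Big\{p+\frac{y\,\mathbf n(p)}{\sqrt{2\pi N\rho_{\rm b}(p)}}:\ p\in\Gamma\Big\}.
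$$

We define

$$
Q_N(y)={\rm Pr}(z_1,\dots,z_N\in D_y)=e^{-\ell\sqrt N\,\phi_N(y)},\qquad
\ell=\frac1{2\pi}\oint_\Gamma\sqrt{2\pi\rho_{\rm b}}\,|dp| .\tag{3}
$$

For radial potentials, $\ell\sqrt N=r_{\rm edge}/\Delta_N$ and $Q_N(y)$ is the probability in Eq. (2).

For a wall at depth $a>0$, the displaced charge and its electrostatic cost are

$$
m=N\sigma(\mathbb C\setminus D_{-a}),\qquad I=\frac{N^2}2\iint G_{\rm ext}\,d\sigma\,d\sigma .
$$

Here $G_{\rm ext}$ is the Green function of the exterior of $\Gamma_{-a}$. All Green functions have the singularity $-\ln|z-z'|$ and are extended by zero.

**Theorem.** *Fix $\beta>0$ and assume (H). There is $\varepsilon>0$ such that the following statements hold, with constants depending only on $\beta$ and $V$, and in (i) also on $y_0$.*

*(i) Speed. For every $y_0>0$ there is $C$ such that, for all large $N$ and $|y|\le y_0$,*

$$
C^{-1}\le\phi_N(y)\le C,\qquad C^{-1}\le-\phi_N'(y)\le C .\tag{4}
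$$

*(ii) Left tail. For large $N$, uniformly in $1\le a\le\varepsilon\sqrt N$,*

$$
-\ln Q_N(-a)=\beta I+\Big(2-\frac\beta2\Big)m\ln a+O(a\sqrt N),\tag{5}
$$

$$
\phi_N(-a)=\frac\beta6a^3+\Big(2-\frac\beta2\Big)a\ln a+O\Big(a+\frac{a^4}{\sqrt N}\Big).\tag{6}
$$

*(iii) Right tail. For large $N$, uniformly in $0\le y\le\varepsilon\sqrt N$,*

$$
\ln\phi_N(y)=-\frac\beta2y^2+O\Big(1+y+\frac{y^3}{\sqrt N}\Big).\tag{7}
$$

By (i) and the Arzelà–Ascoli theorem, every subsequence of $(\phi_N)$ has a further subsequence that converges locally uniformly. Every such limit $\phi$ is positive and strictly decreasing, and

$$
\phi(y)=\begin{cases}\dfrac\beta6|y|^3+\Big(2-\dfrac\beta2\Big)|y|\ln|y|+O(|y|),&y\to-\infty,\\[2mm]
\exp\Big(-\dfrac\beta2y^2+O(y)\Big),&y\to+\infty .\end{cases}\tag{8}
$$

The three explicit coefficients do not depend on $V$. At $\beta=2$ they agree with those of $\phi_I$.

The logarithmic term changes sign at $\beta=4$, and the proof shows why. Each of the $m$ displaced particles is squeezed into a cell of side about $1/a$. This costs $2\ln a$ in entropy and gains $\frac\beta2\ln a$ in correlation energy.

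Since the estimates are uniform, the matching of the regimes needs no exchange of limits:

$$
-\ln Q_N(y)\ \begin{cases}\sim\beta I,&1\ll-y\le\varepsilon\sqrt N,\\ \asymp\sqrt N,&y=O(1),\\ =\sqrt N\,e^{-\frac\beta2y^2(1+o(1))},&1\ll y\ll\sqrt N .\end{cases}
$$

For $V=|z|^2$ and a wall of radius $r$, one finds $I=\frac{N^2}8(4r^2-r^4-4\ln r-3)$, so the first line is the known left large deviation form [6]. On the other side, Eq. (7) shows that $Q_N$ passes from $o(1)$ to $1-o(1)$ within a bounded distance of $y=\sqrt{\beta^{-1}\ln N}$.

We do not prove that $\phi_N(y)$ converges, or that its limit points are independent of $V$ beyond Eq. (8). For $\beta=2$ and radial $V$, Eq. (2) remains more precise at fixed $y$.

### 1.3 Method

To prove Eq. (5) we must compare two partition functions with an error as small as $O(\sqrt N)$, although neither is known to that accuracy. We compare both with the same reference gas, placed inside a grounded conductor, whose free energy then cancels.

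In the reference gas, particles may be deleted and continuous charge may be added, at a price proportional to the depth. A configuration that cannot be improved by these moves induces a *uniformly bounded* surface charge on the conductor (Lemma 2). This deterministic fact is the main new ingredient. It allows us to replace the conductor by real particles at a cost of surface order.

Several other tools are borrowed. The splitting of the energy and the idea of screening come from Sandier and Serfaty [20]. See [19] for refined screening and for truncation at the nearest-neighbour distance. Smearing of charges is Onsager's device [21, 22], and its use to separate particles goes back to Lieb (see [22]). Section 5 uses the subharmonicity of the weighted one-point function, as in [16, 17].

Section 2 treats the electrostatics of the wall, and Section 3 introduces the reference gas. Section 4 proves (ii), and Section 5 proves (i) and (iii). Standard facts are collected in two appendices.

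## 2. Electrostatics of the wall

We put $L=\sqrt N$ and dilate the plane by $L$, keeping the names $\Gamma_y$ and $D_y$ for the dilated sets. Let $\mu$ be the image of $N\sigma$, and let $\zeta(x)=N\zeta_V(x/L)$. Absolutely continuous measures are identified with their densities. Throughout, $N$ is large, and $c,C$ are positive constants depending only on $\beta$ and $V$.

Define the height $h$ by $h=y$ on $\Gamma_y$. For a small fixed $t_1>0$, it is defined on the collar $|h|\le2t_1L$, where $|\nabla h|\asymp1$ and $|\Delta h|\le C/L$. On the inner half of the collar, $\mu\asymp1$ and

$$
|\nabla h|^2=2\pi\mu+O(|h|/L),\qquad\oint_{\Gamma_r}\frac{\mu}{|\nabla h|}=\ell L\big(1+O(|r|/L)\big).\tag{9}
$$

We also have $\mu+|\Delta\zeta|\le C$ in $D_0$, and

$$
\big|\zeta-\tfrac12h_+^2\big|\le C_*h_+^3/L\ \text{ in the collar},\qquad\int_{\mathbb C\setminus D_{t_1L}}e^{-\beta\zeta}\le e^{-cN},\tag{10}
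$$

with $12C_*t_1\le1$. These facts are justified in Appendix A.

A finite set $Z$ is identified with the sum of its Dirac masses. We write $\int dZ=\sum_n\frac1{n!}\int d^2z_1\cdots d^2z_n$. For nonnegative integrands,

$$
\int\sum_{X\subset Z}R(X,Z\setminus X)\,dZ=\iint R(X,Y)\,dX\,dY,\qquad\int\prod_{z\in Y}q(z)\,dY=e^{\int q}.\tag{11}
$$

For a compactly supported signed measure $f$, let $\mathcal E(f)=-\frac12\iint_{x\ne x'}\ln|x-x'|\,df\,df$. If $f$ has total mass zero and finite energy (in particular no atoms), then

$$
\mathcal E(f)=\frac1{4\pi}\int|\nabla U^f|^2=\sup_\psi\Big\{\int\psi\,df-\frac1{4\pi}\int|\nabla\psi|^2\Big\}.\tag{12}
$$

The supremum is over Lipschitz functions that are constant near infinity.

Fix $1\le a\le\varepsilon L$, where $\varepsilon\le t_1/2$ is small. Let $u=\int G_{\rm ext}(\cdot,x)\,d\mu(x)$, and let $\omega$ be the balayage of $\mu|_{\mathbb C\setminus D_{-a}}$ onto $\Gamma_{-a}$. The measure $\omega$ has mass $m$ and linear density $\frac1{2\pi}\partial_{\mathbf n}u$.

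Let $u_0$ equal $\frac12(a^2-h^2)$ for $-a\le h\le0$, and $a^2/2$ outside $\Gamma_0$. This function is bounded and $C^{1,1}$ outside $\Gamma_{-a}$, and it vanishes on $\Gamma_{-a}$. By Eq. (9), $-\Delta u_0=2\pi\mu\,(1+O(a/L))$ there. Positivity of $G_{\rm ext}$ gives $u=(1+O(a/L))u_0$. Since $I=\frac12\int u\,d\mu$, the coarea formula and Eq. (9) yield

$$
\frac{d\omega}{|dx|}\asymp a,\qquad m=\ell La\big(1+O(a/L)\big),\qquad I=\frac{\ell La^3}6\big(1+O(a/L)\big).\tag{13}
$$

In particular, Eq. (5) implies Eq. (6).

We label the free gas by $j=0$ and the gas behind the wall by $j=1$. Set

$$
\mu_0=\mu,\qquad\mu_1=\mu|_{D_{-a}}+\omega,\qquad H_j(Z)=\mathcal E(Z-\mu_j)+\sum_{z\in Z}\zeta(z),
$$

$$
K_0=\int_{|Z|=N}e^{-\beta H_0}dZ,\qquad K_1=\int_{|Z|=N,\ Z\subset D_{-a}}e^{-\beta H_1}dZ .
$$

Expanding $\mathcal E(Z-\mu)$ shows that the weight (1) is proportional to $e^{-\beta H_0}$.

The potential $U^{\mu-\mu_1}$ equals $u$ up to a constant, so it is constant on $\overline{D_{-a}}$. If $Z\subset D_{-a}$ and $|Z|=N$, the cross term between $Z-\mu_1$ and $\mu_1-\mu$ therefore vanishes. Also $\mathcal E(\mu_1-\mu)=I$. Thus $H_0=H_1+I$ for such $Z$, and

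$$
Q_N(-a)=e^{-\beta I}K_1/K_0 .\tag{14}
$$

## 3. A reference gas inside a grounded conductor

Let $\Omega=D_r$ with $-t_1L\le r\le0$. All constants in this section are independent of $r$.

Let $G$ be the Green function of $\Omega$, and write $Gf=\int G(\cdot,x)\,df(x)$. Put $d(x)={\rm dist}(x,\mathbb C\setminus\Omega)$ and $\Omega'=\{d>2\}$. The image energy of a unit charge is

$$
s(x)=\tfrac12\lim_{x'\to x}\big(G(x,x')+\ln|x-x'|\big).
$$

Koebe's theorem gives $s\le\frac12\ln(4d)$.

The price function $\theta$ is the solution of $-\Delta\theta=1/L$ in $\Omega$ with $\theta=0$ on $\partial\Omega$. By Appendix A,

$$
cd\le\theta\le Cd,\qquad{\rm area}\{x\in\Omega:\ d(x)\le k\}\le CkL\quad(k>0).\tag{15}
$$

Hence any function bounded by $Ce^{-cd}$ has integral $O(L)$ over $\Omega$.

For a finite set $X\subset\Omega'$ and a finite positive measure $\nu$ of finite energy on $\Omega$, define

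$$
F(X,\nu)=\frac12\iint_{x\neq x'}G\,d(X+\nu-\mu)^{\otimes2}+\sum_{x\in X}\big(s(x)+\zeta(x)\big)+\int(\zeta+\theta)\,d\nu ,
$$

and put $F(X)=\inf_\nu F(X,\nu)$.

Let $b$ be the balayage of $X+\nu-\mu|_\Omega$ onto $\partial\Omega$. For any compactly supported signed measure $f$ of finite energy carried by $\mathbb C\setminus\Omega$, Appendix B gives

$$
\mathcal E(X+\nu-\mu|_\Omega+f)+\int\zeta\,d(X+\nu)=F(X,\nu)-\int\theta\,d\nu+\mathcal E(b+f).\tag{16}
$$

### 3.1 Adding continuous charge

**Lemma 1.** *The infimum $F(X)$ is attained at a density $0\le\nu\le C$. The potential $w=G(X+\nu-\mu)$ satisfies $w+\zeta+\theta\ge0$ in $\Omega$, and $\nu=0$ almost everywhere on the set where this inequality is strict.*

*Proof.* First minimize over densities $0\le\nu\le B$, where $B$ is a large constant. This set is weakly compact in $L^2(\Omega)$, and the functional is convex and continuous on it. So a minimizer $\nu$ exists. With $J=w+\zeta+\theta$, we have

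$$
F(X,\nu')=F(X,\nu)+\int J\,d(\nu'-\nu)+\frac12\iint G\,d(\nu'-\nu)^{\otimes2}.\tag{17}
$$

It follows that $\nu=0$ a.e. on $\{J>0\}$ and $\nu=B$ a.e. on $\{J<0\}$.

The function $J$ is continuous away from $X$, tends to $+\infty$ at $X$, and vanishes on $\partial\Omega$. On the open set $\{J<0\}$ we have $\Delta J\le-2\pi B+2\pi\mu+\Delta\zeta\le0$ if $B$ is large. By the minimum principle, this set is empty.

Hence $J\ge0$ and $\int J\,d\nu=0$. Eq. (17) then shows that $\nu$ minimizes among all positive measures of finite energy. ∎

In particular $F(X)$ is an infimum of continuous functions of $X$, so it is measurable.

### 3.2 Deleting particles

We call $X\subset\Omega'$ *stable* if

$$
F(X)\le F(X\setminus\{x\})+\theta(x)\quad\text{for all }x\in X.
$$

The reference partition function is

$$
\Xi=\int_{X\ {\rm stable}}e^{-\beta F(X)}dX .
$$

Starting from any $X\subset\Omega'$, delete points that violate the stability inequality, one at a time. The process ends at a stable set $X'$ with $F(X)\ge F(X')+\sum_{X\setminus X'}\theta$. Eqs. (11) and (15) therefore give

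$$
\int_{X\subset\Omega'}e^{-\beta F(X)}dX\le\Xi\,\exp\int_\Omega e^{-\beta\theta}\le\Xi\,e^{CL}.\tag{18}
$$

**Lemma 2.** *Let $X$ be stable, and let $\nu$ be as in Lemma 1. Then*

$$
\sum_{x\in X}e^{-\beta\theta(x)/2}\le CL .\tag{19}
$$

*Moreover, the linear density of $b$ is bounded in absolute value by a constant $A=A(V)$.*

*Proof.* For $x\in X$, put $w_x=w-G(\cdot,x)$. Note that $\theta(x)\ge c$, because $d(x)>2$.

*Step 1: the potential at a particle.* We have $F(X\setminus\{x\},\nu)=F(X)-w_x(x)-s(x)-\zeta(x)$. Stability and $\zeta\ge0$ give

$$
w_x(x)+s(x)\le\theta(x).\tag{20}
$$

*Step 2: separation.* Let $\lambda$ be the uniform probability measure on the unit circle centred at $x$. Then

$$
G\lambda-G(\cdot,x)=-\ln^+\frac1{|\cdot-x|},\qquad\frac12\iint G\,d\lambda\,d\lambda=s(x),\qquad\int\theta\,d\lambda\le\theta(x).
$$

Since $\nu\geq0$ and $\mu+|\Delta\zeta|\le C$, we obtain

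$$
F(X\setminus\{x\},\nu+\lambda)\le F(X)-\sum_{x'\in X\setminus\{x\}}\ln^+\frac1{|x-x'|}+C+\theta(x).
$$

Stability now gives

$$
\sum_{x'\in X\setminus\{x\}}\ln^+\frac1{|x-x'|}\le C\theta(x).\tag{21}
$$

So a square of side $1/2$ containing $x$ contains at most $C\theta(x)$ points of $X$. Summing over a grid of such squares and using Eq. (15) proves Eq. (19).

*Step 3: an upper barrier.* Let $r_x=\frac14\min(1,{\rm dist}(x,X\setminus\{x\}))$. By Eq. (21), $\ln(1/r_x)\le C\theta(x)$. Let $\mathcal U$ be the closure of $\Omega$ with the open discs $B(x,r_x)$, $x\in X$, removed. We claim that $w\le\Lambda\theta$ on $\mathcal U$ for a large constant $\Lambda$. We may assume $L\ge\Lambda$.

Suppose instead that $M=\max_{\mathcal U}(w-\Lambda\theta)>0$. Where $w-\Lambda\theta>0$, Lemma 1 gives $\nu=0$. At such points of the interior of $\mathcal U$,

$$
\Delta(w-\Lambda\theta)=2\pi\mu+\Lambda/L>0 .
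$$

Since $w=\theta=0$ on $\partial\Omega$, the maximum is attained at a point $p$ with $|p-x|=r_x$ for some $x\in X$.

On the disc $B(x,2r_x)$, consider

$$
R(z)=M+\Lambda\theta(z)-w(z)-\ln\frac{|z-x|}{r_x}.
$$

The singularities at $x$ cancel, and $|\Delta R|\le C$ with $C$ independent of $\Lambda$. So $R$ differs by $O(1)$ from the harmonic function with the same boundary values. The boundary of the disc lies in $\mathcal U$, hence $R\ge-\ln2$ on it. As $R(p)=0$, Harnack's inequality gives $R(x)\le C$.

Explicitly, $R(x)=M+\Lambda\theta(x)-w_x(x)-2s(x)+\ln r_x$. With Eq. (20) we get

$$
M+\Lambda\theta(x)\le C+\theta(x)+s(x)+\ln(1/r_x)\le C_1\theta(x),
$$

where $C_1$ does not depend on $\Lambda$. The choice $\Lambda=C_1$ gives a contradiction, which proves the claim.

*Step 4: the surface charge.* The layer $\{0<d<1\}$ lies in $\mathcal U$, and $\zeta=0$ on it. There $-\theta\le w\le\Lambda\theta$, so $|w|\le Cd$. The Laplacian of $w$ is bounded in this layer, so $w$ is $C^1$ up to $\partial\Omega$. The density of $b$ is $1/2\pi$ times the inward normal derivative of $w$, and is therefore bounded. ∎

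## 4. The left tail

We now take $\Omega=D_{-a-W}$, where $W\ge2$ is a large constant. We require ${\rm dist}(\Omega,\Gamma_{-a})\geq1$, and one further condition is imposed in Section 4.2. The same reference gas is used for $j=0$ and $j=1$.

Let $\chi_a=\min((h+a)_+,a)$, extended by $0$ inside the collar's inner boundary and by $a$ outside its outer boundary.

**Proposition 3.** *Uniformly for $1\le a\le\varepsilon L$,*

$$
\ln K_j=\ln\Xi-j\Big(2-\frac\beta2\Big)m\ln a+O(aL),\qquad j=0,1.\tag{22}
$$

*Moreover, for the free gas,*

$$
\mathbb E\exp\Big(\pm\int\chi_a\,d(Z-\mu)\Big)\le e^{CaL}.\tag{23}
$$

Eqs. (14) and (22) give Eq. (5), and hence part (ii) of the theorem. Eq. (23) is needed in Section 5.

### 4.1 Upper bounds

Split a configuration into $X=Z\cap\Omega'$ and $Y=Z\setminus X$. For $j=0$, put $\eta\equiv1$. For $j=1$, put

$$
\eta(z)=\min\big(1,\max(\delta(z),1/a)\big),\qquad\delta(z)={\rm dist}(z,\Gamma_{-a}).
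$$

Let $\widetilde Y$ be obtained by smearing each $z\in Y$ uniformly over the circle of radius $\eta(z)/2$ centred at $z$.

Smearing does not increase the interaction of two positive charges. It creates a self-energy $\frac12\ln(2/\eta(z))$. It also raises the interaction with $-\mu_j$ by

$$
\int\ln^+\frac{\eta(z)}{2|z-x|}\,d\mu_j(x)\le C .
$$

For the singular part $\omega$, this bound holds because the disc meets $\Gamma_{-a}$ only when $\eta(z)=1/a$, and $\omega$ has density $O(a)$. Thus

$$
\mathcal E(Z-\mu_j)\ge\mathcal E(X+\widetilde Y-\mu_j)+\sum_{z\in Y}\big(\tfrac12\ln\eta(z)-C\big).
$$

Apply Eq. (16) with $\nu=\widetilde Y|_\Omega$ and $f=(\widetilde Y-\mu_j)|_{\mathbb C\setminus\Omega}$. This $\nu$ is carried by $\{d\le3\}$, where $\zeta=0$ and $\theta\le C$.

Let $\psi$ be a test function in Eq. (12) that vanishes on $\overline\Omega$ and varies by $O(1)$ on each smearing disc. Using it to bound $\mathcal E(b+f)$ from below, we obtain

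$$
H_j(Z)\ge F(X)+\sum_{z\in Y}\Big(\zeta(z)+\tfrac12\ln\eta(z)+\psi(z)-C\Big)-\int\psi\,d\mu_j-\frac1{4\pi}\int|\nabla\psi|^2 .\tag{24}
$$

We exponentiate, drop the constraint $|X|+|Y|=N$, and integrate with Eqs. (11) and (18).

*The free gas.* Take $\beta\psi=t\chi_a$ with $t\in\{-1,0,1\}$. Then $\int|\nabla\psi|^2\le CaL$. Eq. (10) gives $\int_{\mathbb C\setminus\Omega'}e^{-\beta\zeta}\le CaL$. Hence

$$
\int_{|Z|=N}e^{-\beta H_0(Z)+t\int\chi_a\,d(Z-\mu)}\,dZ\le\Xi\,e^{CaL}.\tag{25}
$$

*The gas behind the wall.* Take $\beta\psi=(2-\frac\beta2)\ln\eta$. Since $\eta$ is $1$-Lipschitz, $\psi$ varies by $O(1)$ on each smearing disc. We have

$$
\int|\nabla\psi|^2\le CL\int_{1/a}^1\frac{d\delta}{\delta^2}\le CaL,\qquad\beta\int\psi\,d\mu_1=-\Big(2-\frac\beta2\Big)m\ln a+O(L).
$$

By Eq. (24), each point of $Y$ has weight at most $C\eta^{-\beta/2}\eta^{-(2-\beta/2)}=C\eta^{-2}$. As $\int_{D_{-a}\setminus\Omega'}\eta^{-2}\le CaL$, we conclude that

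$$
K_1\le\Xi\,\exp\Big(-\Big(2-\frac\beta2\Big)m\ln a+CaL\Big).\tag{26}
$$

### 4.2 Lower bounds

Fix a stable $X$, with $\nu$ and $b$ as in Lemmas 1 and 2. We complete it to a random configuration of $N$ particles.

*Step 1: a continuous completion.* Suppose a charge on a curve $\Gamma_r$ has linear density at most $B$ in absolute value. Spread it uniformly, along the normals to $\Gamma_0$, over an adjacent height interval of length $T$. Its integral against a test function $\psi$ changes by at most

$$
CB\int_{\rm layer}|\nabla\psi|\le CB\sqrt{TL}\,\|\nabla\psi\|_2 .
$$

By Eq. (12), the difference of the two charges has energy at most $CB^2TL$.

Let $\tilde b$ be $b$ spread over $-a-W<h<-a$. Its density is at most $CA/W$ in absolute value. Since $A$ does not depend on $W$, we can fix $W$ so that $|\tilde b|\le\mu/2$. Let $\tilde\omega$ be $\omega$ spread over $-a-1/a<h<-a$. Its density is $\asymp a^2$. The preceding estimate gives

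$$
\mathcal E(b-\tilde b)\le CL,\qquad\mathcal E(\tilde\omega-\omega)\le CaL .
$$

Define the nonnegative density

$$
\kappa=\begin{cases}\nu+\mu|_{\mathbb C\setminus\Omega}-\tilde b,&j=0,\\ \nu+\mu|_{D_{-a}\setminus\Omega}-\tilde b+\tilde\omega,&j=1.\end{cases}
$$

The total charge of $b$ is $|X|+\nu(\Omega)-\mu(\Omega)$. Therefore $\kappa$ has mass exactly $n=N-|X|$, and $0<n\le\nu(\Omega)+CaL$.

We apply Eq. (16) with $f=(\kappa-\mu_j)|_{\mathbb C\setminus\Omega}$, for which $b+f=b-\tilde b+j(\tilde\omega-\omega)$. The part of $\kappa$ outside $\Omega$ lies where $\zeta=0$. Hence

$$
\mathcal E(X+\kappa-\mu_j)+\int\zeta\,d(X+\kappa)\le F(X)-\int\theta\,d\nu+CaL .\tag{27}
$$

*Step 2: cells of unit mass.* Cut the support of $\kappa$ outside $\Omega$ into rings along level curves of $h$, numbered outwards. For $j=1$, the last ring is the *thin ring* $-a-1/a<h<-a$. On it $\kappa\asymp a^2$, and its mass lies between $m$ and $m+CL/a$. All other rings are given heights between $1$ and $2$, and $\kappa\asymp1$ on them.

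Label each point of a ring by the arclength coordinate $\alpha$ of its projection on $\Gamma_0$, measured from a fixed origin. Attach $\Omega$ to the first ring, giving each of its points the label of a nearest point of $\partial\Omega$. Order all points first by ring and then by $\alpha$. Each level set of this order has zero area. So we can cut $\kappa$ into $n$ consecutive, disjoint cells $\kappa_1,\dots,\kappa_n$ of mass one.

Every ring has mass at least $c$ per unit of $\alpha$. A cell therefore meets at most two consecutive rings, and its labels lie in an arc of $\Gamma_0$ of length at most $C$. Two points $z,z'$ of the same cell satisfy $|z-z'|\le C+d(z)+d(z')$. For $j=1$, at least $m-1$ cells lie entirely in the thin ring, and these have diameter at most $C/a$. It follows that

$$
\frac12\sum_i\iint\ln|z-z'|\,d\kappa_i\,d\kappa_i\le-\frac j2m\ln a+CaL+C\int\ln(2+d)\,d\nu .\tag{28}
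$$

The upper bounds on the density of $\kappa$ give

$$
\int\kappa\ln\kappa\le2jm\ln a+CaL+C\nu(\Omega).\tag{29}
$$

Let $Y$ consist of one point drawn from each $\kappa_i$, independently. Then $\mathbb E H_j(X\cup Y)$ is exactly the sum of the left sides of Eqs. (27) and (28). The law of $Y$ has density $\varpi(Y)=\prod_{z\in Y}\kappa(z)$ with respect to $dY$, on the configurations with one point in each cell. Thus $\mathbb E\ln\varpi$ is the left side of Eq. (29). For $j=1$ we have $Y\subset D_{-a}$ almost surely.

*Step 3: summing over $X$.* Some points of $Y$ may fall in $\Omega'$, so $X\cup Y$ does not determine $X$. To avoid overcounting, let $q=e^{-\beta\theta/2}$. For every $Z$,

$$
\sum_{X\subset Z\cap\Omega'}\ \prod_{z\in(Z\cap\Omega')\setminus X}q(z)=\prod_{z\in Z\cap\Omega'}(1+q(z))\le\exp\sum_{z\in Z\cap\Omega'}q(z).
$$

By Eq. (11), it follows that

$$
K_j\ge\int_{X\ {\rm stable}}dX\int_{|Y|=N-|X|}dY\,\exp\Big(-\beta H_j(X\cup Y)-\frac\beta2\sum_{Y\cap\Omega'}\theta-\sum_{(X\cup Y)\cap\Omega'}q\Big),
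$$

where $Y\subset D_{-a}$ if $j=1$.

We apply Jensen's inequality to the inner integral, with the density $\varpi$. Eq. (19) gives $\sum_Xq\le CL$. Since $\kappa|_\Omega=\nu$, we also have $\mathbb E\sum_{Y\cap\Omega'}q\le\nu(\Omega)$ and $\mathbb E\sum_{Y\cap\Omega'}\theta\le\int\theta\,d\nu$. By Eqs. (27)–(29), the logarithm of the inner integral is at least

$$
-\beta F(X)-j\Big(2-\frac\beta2\Big)m\ln a-CaL+\int\Big(\frac\beta2\theta-C\ln(2+d)\Big)d\nu .
$$

The last integrand is bounded below, and it is negative only where $d\le C$. As $\nu\le C$, that integral is at least $-CL$. Therefore

$$
K_j\ge\Xi\,\exp\Big(-j\Big(2-\frac\beta2\Big)m\ln a-CaL\Big).\tag{30}
$$

Since $0<K_0<\infty$, Eqs. (25) and (30) show that $0<\Xi<\infty$. Eqs. (25), (26) and (30) now give both statements of Proposition 3. ∎

## 5. The speed and the right tail

An error $O(L)$ is too large to show that $\phi_N(y)$ is bounded away from zero for every $y$. We therefore study the derivative of $\ln Q_N$, which is given by the density of particles in contact with the wall.

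Fix $y_0\ge1$. In this section constants may also depend on $y_0$. Let $-y_0\le y\le t_1L$, or let $y=\infty$ with $D_\infty=\mathbb C$. Define, for all $x\in\mathbb C$,

$$
\rho_y(x)=\frac1{K_0Q_N(y)}\int_{|Z'|=N-1,\ Z'\subset D_y}e^{-\beta H_0(Z'\cup\{x\})}dZ' .
$$

On $D_y$, this is the one-point density of the gas conditioned to lie in $D_y$. For finite $y$, the coarea formula gives

$$
-\ell L\,\phi_N'(y)=\oint_{\Gamma_y}\frac{\rho_y}{|\nabla h|}.\tag{31}
$$

### 5.1 The number of particles near the edge

Part (ii) gives $Q_N(y)\ge Q_N(-y_0)\ge e^{-CL}$. By Eq. (23) and Jensen's inequality for the conditioned gas,

$$
\Big|\int_{D_y}\chi_a\rho_y-\int\chi_a\,d\mu\Big|\le CaL ,
$$

with $C$ independent of $a$ and $y$. On the other hand, $\int\chi_a\,d\mu\asymp a^2L$ and $\chi_a\le a$. So there is a constant $a_0\ge y_0+1$ such that

$$
\int_{D_y\setminus D_{-a_0}}\rho_y\ge cL .\tag{32}
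$$

The same estimate with $a=a_0+3$ bounds the integral of $\rho_y$ over $-a_0-2<h<-a_0-1$ by $CL$. Hence there is $a_1\in[a_0+1,a_0+2]$ with

$$
\oint_{\Gamma_{-a_1}}\rho_y\le CL .\tag{33}
$$

### 5.2 Propagation to the wall

Let $u$ be the function of Section 2 for the depth $a_1$. It satisfies $0\le u\le C$, and $U^\mu-u$ is harmonic outside $\Gamma_{-a_1}$. In that region, set

$$
g(x)=\rho_y(x)\,e^{\beta(\zeta(x)-u(x))}=e^{\beta(U^\mu(x)-u(x))}\int\prod_{z\in Z'}|x-z|^\beta\,d\Pi(Z').
$$

Here $\Pi$ is a positive measure that does not depend on $x$.

Thus $g$ is a mixture of exponentials of subharmonic functions. It follows that $ge^k$ is subharmonic for every harmonic $k$. Also $g\to0$ at infinity, because $\mu$ has mass $N$ while $|Z'|=N-1$.

Put $T(r)=\oint_{\Gamma_r}g$. The Poisson kernels $P_r$ of the interior and of the exterior of $\Gamma_r$ satisfy (Appendix A)

$$
\sup_{p\in\Gamma_r}\oint_{\Gamma_{r'}}P_r(x,p)\,|dx|\le C\qquad(r'\ne r,\ |r|,|r'|\le t_1L).\tag{34}
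$$

Majorizing $g$ by its exterior Poisson integral gives $T(r')\le CT(r)$ for $-a_1\le r\le r'\le t_1L$. By Eq. (33), $T(r)\le CL$ throughout this range.

Now let $y$ be finite. Eq. (10) gives $\zeta\ge h_+^2/4$ in the collar. Eq. (32) therefore implies

$$
cL\le C\int_{-a_0}^ye^{-\beta r_+^2/4}\,T(r)\,dr\le CT(-a_0).
$$

To carry this lower bound to $\Gamma_y$, let $k$ be $L$ times the Green function of the exterior of $\Gamma_{-a_1}$ with pole at infinity. Then $k\asymp h+a_1$ for $-a_1\le h\le t_1L$.

For $\Lambda>0$, the function $ge^{\Lambda k}$ is subharmonic between $\Gamma_{-a_1}$ and $\Gamma_y$. There it is at most the exterior Poisson integral of its values on $\Gamma_{-a_1}$ plus the interior Poisson integral of its values on $\Gamma_y$. Integrating over $\Gamma_{-a_0}$ and using Eq. (34), we get

$$
e^{c\Lambda}T(-a_0)\le CT(-a_1)+Ce^{C\Lambda(y+a_1)}T(y).
$$

We know that $T(-a_0)\ge cL$ and $T(-a_1)\le CL$. Taking $\Lambda$ to be a large constant gives

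$$
cL\,e^{-Cy_+}\le T(y)\le CL .\tag{35}
$$

### 5.3 Proof of (i) and (iii)

Eqs. (10), (31) and (35) give, for $-y_0\le y\le t_1L$,

$$
c\,e^{-Cy_+-\beta C_*y_+^3/L}\le-e^{\beta y_+^2/2}\,\phi_N'(y)\le C\,e^{\beta C_*y_+^3/L}.\tag{36}
$$

This proves the bounds on $\phi_N'$ in Eq. (4).

For (iii), take $y_0=1$ and $0\le y\le\varepsilon L$. Integrating the lower bound in Eq. (36) over $[y,y+1]$, and using $\phi_N\ge0$, gives the lower bound in Eq. (7).

For the upper bound, note that $r^2/2-C_*r^3/L$ has derivative at least $r/2$ on $[0,t_1L]$. Integrating Eq. (36) gives

$$
\phi_N(y)\le Ce^{-\beta y^2/2+\beta C_*y^3/L}+\phi_N(t_1L).
$$

To bound the last term, consider the function $g$ of the unconditioned gas. Eq. (33) and the pointwise Poisson kernel bound of Appendix A give $g\le CL$ on $\Gamma_{-a_0}$. By the maximum principle, the same bound holds outside this curve. Eq. (10) then yields

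$$
1-Q_N(t_1L)\le\int_{\mathbb C\setminus D_{t_1L}}\rho_\infty\le CLe^{-cN}.
$$

If $\varepsilon$ is small enough, it follows that $\phi_N(t_1L)\le e^{-\beta y^2/2}$ for all $0\le y\le\varepsilon L$. This proves (iii).

Finally, $\phi_N$ is decreasing, so (ii) and (iii) imply the bounds on $\phi_N$ in Eq. (4). The theorem is proved. ∎

## 6. Conclusion

The intermediate deviation regime found in [1] requires neither the determinantal structure nor rotational symmetry. Under (H), it is present at every temperature, on the length scale $N^{-1/2}$ and with speed $\sqrt N$. The cubic and logarithmic terms of its left tail, and the Gaussian exponent of its right tail, depend only on $\beta$.

The convergence of $\phi_N(y)$ at fixed $y$ is not settled here. Cutting the gas along a conductor costs a bounded free energy per unit length, which is of the same order as $\phi_N$ itself. Going further would presumably require some control of how the boundary layer depends on the state of the bulk.

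## Appendix A. Geometric estimates

In the original coordinates, the map $(p,t)\mapsto p+t\,\mathbf n(p)/\sqrt{2\pi\rho_{\rm b}(p)}$ is a smooth diffeomorphism onto its image for $p\in\Gamma$ and $|t|\le2t_1$, if $t_1$ is small. On $\Gamma$ we have $|\nabla t|^2=2\pi\rho_{\rm b}$. Since $h(x)=Lt(x/L)$, this gives Eq. (9) and the bounds on $\nabla h$ and $\Delta h$.

The identity $\Delta\zeta_V=\frac12\Delta V-2\pi\sigma$ shows that $\Delta\zeta$ is bounded in $D_0$.

The potential $U^\sigma$ is $C^1$, because $\sigma$ has bounded density. Outside $\Gamma$ it is harmonic with smooth boundary values, so it is smooth up to $\Gamma$ from that side. On $\Gamma$ we have $\zeta_V=0$ and $\nabla\zeta_V=0$, and the exterior value of $\Delta\zeta_V$ is $2\pi\rho_{\rm b}$. Taylor's formula gives $\zeta_V=t_+^2/2+O(t_+^3)$. Decreasing $t_1$ ensures $12C_*t_1\le1$. Beyond the curve $t=t_1$, assumption (H) gives $\zeta_V\ge c\ln(2+|z|)$. This proves Eq. (10).

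The curves $\Gamma_r/L$, $|r|\le t_1L$, belong to a fixed compact family of smooth Jordan curves. Hopf's lemma, boundary gradient estimates and the usual bounds on areas of tubular neighbourhoods therefore hold uniformly. After dilation, they give Eq. (15) and the estimate on $k$ in Section 5.2.

The standard bound $P_r(x,p)\le C\,{\rm dist}(x,\Gamma_r)/|x-p|^2$ also holds uniformly for $x$ in the collar. For $x\in\Gamma_{r'}$, its right side is at most

$$
\frac{C|r-r'|}{|r-r'|^2+\alpha^2},
$$

where $\alpha$ is the distance along $\Gamma_0$ between the projections of $x$ and $p$. Integrating over $\alpha$ gives Eq. (34).

## Appendix B. Derivation of Eq. (16)

Let $\omega_x$ be the harmonic measure of $\Omega$ seen from $x\in\Omega$. The classical balayage identities [3] are

$$
-\ln|x-x'|=G(x,x')-\iint\ln|p-p'|\,d\omega_x(p)\,d\omega_{x'}(p')\qquad(x,x'\in\Omega),
$$

$$
\ln|x-z|=\int\ln|p-z|\,d\omega_x(p)\qquad(x\in\Omega,\ z\notin\Omega).
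$$

Letting $x'\to x$ in the first identity gives $\mathcal E(\omega_x)=-s(x)$.

Put $f_{\rm in}=X+\nu-\mu|_\Omega$, so that $b=\int\omega_x\,df_{\rm in}(x)$. Integrating the first identity off the diagonal gives

$$
\mathcal E(f_{\rm in})=\frac12\iint_{x\ne x'}G\,df_{\rm in}\,df_{\rm in}+\mathcal E(b)+\sum_{x\in X}s(x).
$$

By the second identity, $f_{\rm in}$ and $b$ have the same interaction with $f$. Adding this interaction and $\mathcal E(f)$ to both sides, and using the definition of $F(X,\nu)$, yields Eq. (16).
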